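\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\bar{x}_{\star}}
\newcommand{\mem}{\bar{x}_{\mathrm{mem}}}
\newcommand{\pmem}{\bar{x}_{\mathrm{pmem},M}}

\title{A Short Route to the Edge of Memorization in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much training loss does a diffusion model give up by generalizing, and how much by storing only part of its training set? Buchanan, Pai, Ma and De Bortoli answered both questions for well-separated Gaussian mixtures in high dimension, and used the answers to predict the onset of memorization. We give a short, self-contained proof of their two loss estimates. It rests on one inequality: at noise level $s$, the root mean squared error of a softmax denoiser on \emph{any} $n$ points is within $4s\sqrt{\log n}$ of the distance from the clean signal to the nearest point. We never show that the softmax is nearly one-hot, so we need no tail bounds and no separation between the means. The argument also identifies the coefficient that was previously placed between $1$ and $2$. It equals $2$ when the number of stored samples per mixture component diverges, and it can exceed $2$ otherwise.
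\end{abstract}

\section{Introduction}

Diffusion models \cite{ho} are trained by denoising, and the exact minimizer of their training loss can only generate copies of the training data. Such copying does occur in practice \cite{carlini}, which makes it important to know when the loss favors a model that \emph{memorizes} over one that \emph{generalizes}.

Buchanan, Pai, Ma and De Bortoli \cite{edge} studied this question for Gaussian mixtures. Their main theoretical result is a pair of asymptotic formulas for the training loss: one for the true denoiser, and one for a denoiser that stores $M$ of the $N$ samples. Equating the two gives a \emph{crossover point} in $M$, which they relate experimentally to a phase transition in trained models. Their proof shows that each softmax involved concentrates on one point or one cluster with high probability, and then converts these statements into expectations. It uses twelve auxiliary results and occupies four appendices. We know of no other proof of the pair.

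\paragraph{Our contributions.}
We prove both formulas from two short lemmas, working with expectations throughout. The first says that \emph{the error of a softmax denoiser is the distance to its nearest point}, up to a term that depends only on the noise level and the number of points. It holds for every configuration of points, so it handles the mixture means, the full training set and the stored subset at once. The second computes a nearest-neighbor distance from a Gaussian integral. Beyond elementary inequalities, the only tools are Gaussian integration by parts and the orthogonality property of conditional expectation.

The resulting bounds are non-asymptotic and allow arbitrary means. Their errors are relative, even when $M=N-1$. They also give the leading coefficient of the partial memorization loss for every $M$. This shows that the upper bound of $2$ on that coefficient in \cite{edge} needs a condition on $M$, which is present in the original proof but not in the statement.

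Section~\ref{sec:losses} states the results, and the appendices contain the complete proofs.

\section{The Memorization/Generalization Laboratory}\label{sec:setup}

We work in the setting of \cite[Section 3]{edge} and keep its notation where possible.

\paragraph{Diffusion models.}
At time $t\in(0,1)$, a clean point $x\in\R^d$ is observed as $\alpha_t x+\sigma_t Z$, where $Z\sim\cN(0,I)$ is independent of everything else. The signal-to-noise ratio $\psi_t=\alpha_t^2/\sigma_t^2$ decreases from $\infty$ to $0$. We divide the observation by $\alpha_t$ and regard each denoiser as a function of
\[
y=x+sZ,\qquad s=\psi_t^{-1/2}.
\]
Given samples $x^1,\dots,x^N$, put $Y^i=x^i+sZ$. The training loss of a denoiser $\bar x$ at time $t$, and its average against a weighting $\lambda\ge0$ with $t$ uniform on $[0,1]$, are
\[
\cL_{N,t}(\bar x)=\frac1N\sum_{i=1}^N\E_Z\|\bar x(Y^i)-x^i\|^2,
\qquad
\cL_N(\bar x,\lambda)=\E_t\bigl[\lambda(t)\cL_{N,t}(\bar x)\bigr].
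\]
At $t=0$ we read the losses as limits, to which all our bounds extend.

\paragraph{Data and model assumptions.}
The $N\ge2$ samples are drawn independently from
\[
\pi_\star=\frac1K\sum_{k=1}^K\cN(\mu_\star^k,\sigma_\star^2I),\qquad \sigma_\star>0.
\]
For a list $A=(a_1,\dots,a_n)$ of points of $\R^d$, define the \emph{softmax denoiser}
\[
D_{A,s}(y)=\frac{\sum_{j=1}^n a_j\exp\bigl(-\|y-a_j\|^2/2s^2\bigr)}{\sum_{j=1}^n\exp\bigl(-\|y-a_j\|^2/2s^2\bigr)}.
\]
Write $D_n$ for $D_{(x^1,\dots,x^n),s}$, and put $A_\star=(\mu_\star^1,\dots,\mu_\star^K)$ and $v^2=\sigma_\star^2+s^2$. The \emph{memorizing}, \emph{partially memorizing} and \emph{generalizing} denoisers of \cite{edge} are, respectively,
\begin{equation}\label{eq:denoisers}
\mem=D_N,\qquad \pmem=D_M,\qquad
\gen(y)=\frac{\sigma_\star^2}{v^2}\,y+\frac{s^2}{v^2}\,D_{A_\star,v}(y).
\end{equation}
They are compared there in the range $K\le M\le N$. We keep the convention $K\le N$ and allow every $1\le M\le N$.

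\paragraph{Excess training loss.}
The quantity to be estimated is
\[
\cE_t(\bar x)=\E_{(x^i)_{i=1}^N}\bigl[\cL_{N,t}(\bar x)-\cL_{N,t}(\mem)\bigr].
\]
By Bayes' rule, $D_n$ is the posterior mean under the uniform prior on $x^1,\dots,x^n$. Orthogonality of conditional expectation therefore gives, for $n\le N$ and any square-integrable $\bar x$,
\begin{equation}\label{eq:ortho}
\sum_{i=1}^n\E_Z\Bigl[\|\bar x(Y^i)-x^i\|^2-\|D_n(Y^i)-x^i\|^2\Bigr]
=\sum_{i=1}^n\E_Z\|\bar x(Y^i)-D_n(Y^i)\|^2 .
\end{equation}

\paragraph{Scaling the number of samples.}
Let $G_t$ be the optimal denoising error for a single component of $\pi_\star$. All our error terms are controlled by one parameter $\eps_t>0$:
\begin{equation}\label{eq:eps}
G_t=\frac{d\sigma_\star^2}{\psi_t\sigma_\star^2+1}=\frac{d\sigma_\star^2s^2}{v^2},
\qquad
\eps_t^2=\frac{s^2\log N}{G_t}=\frac{\log N}{d}\Bigl(1+\frac1{\psi_t\sigma_\star^2}\Bigr).
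\end{equation}
It is small whenever $\log N$ is small compared with both $d$ and $d\psi_t\sigma_\star^2$.

\section{Training Losses and the Crossover Point}\label{sec:losses}

\paragraph{Losses of the two surrogate denoisers.}
The next two theorems hold in every dimension and for arbitrary means. We begin with the generalizing denoiser.

\begin{theorem}\label{thm:gen}
For every $t\in[0,1)$,
\[
\bigl|\cE_t(\gen)-G_t\bigr|\le16\,\eps_t^2\,G_t .
\]
\end{theorem}

The partially memorizing denoiser pays for each sample that it does not store, and it pays more if it stores nothing from that sample's component. To record this, let $k_0,k_1,\dots,k_M$ be independent and uniform on $\{1,\dots,K\}$, and set
\begin{equation}\label{eq:CM}
C_M=2+\frac{1}{d\sigma_\star^2}\,\E\min_{1\le j\le M}\|\mu_\star^{k_j}-\mu_\star^{k_0}\|^2 .
\end{equation}

\begin{theorem}\label{thm:pmem}
For every $1\le M\le N$ and every $t\in[0,1)$ with $\eps_t\le1$,
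\[
\Bigl|\cE_t(\pmem)-C_M\Bigl(1-\frac MN\Bigr)d\sigma_\star^2\Bigr|
\le18\,\eps_t\,C_M\Bigl(1-\frac MN\Bigr)d\sigma_\star^2 .
\]
\end{theorem}

The two theorems of \cite[Section 3]{edge} follow by specializing the parameters.

\begin{corollary}\label{cor:edge}
Let $N=\mathrm{poly}(d)$, $\max_k\|\mu_\star^k\|^2=O(d)$ and $\sigma_\star^2=\Theta(1)$, and let $\kappa(d)$ satisfy $\psi_{\kappa(d)}=\Theta(\log(d)^2/d)$. As $d\to\infty$, the following hold uniformly in $t\in[0,\kappa(d)]$.
\begin{enumerate}
\item[(i)] $\cE_t(\gen)=(1+o(1))\,d\sigma_\star^2/(\psi_t\sigma_\star^2+1)$.
\item[(ii)] $\cE_t(\pmem)=\Theta\bigl((1-M/N)\,d\sigma_\star^2\bigr)$, uniformly in $1\le M\le N$.
\item[(iii)] If $(1-1/K)^M\to0$, in particular if $M/K\to\infty$, the coefficient in (ii) is $2+o(1)$.
\item[(iv)] If $(1-1/K)^M$ stays bounded away from $0$, $M<N$, and $\min_{k\ne k'}\|\mu_\star^k-\mu_\star^{k'}\|^2=\Omega(d)$, the coefficient in (ii) is at least $2+\Omega(1)$.
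\end{enumerate}
\end{corollary}

\paragraph{Comparison with the original statements.}
Part (i) is the first theorem of \cite{edge}, without its separation hypothesis. The second theorem of \cite{edge} consists of (ii) and the assertion that the leading coefficient lies in $[1,2]$. Its proof invokes a coupon collector bound \cite[Appendix C.2]{edge} that requires $M\ge(1+\log d)K\log K$, and this implies the hypothesis of (iii).

Some such hypothesis is necessary. For $K=M=2<N$, $\sigma_\star=1$ and means $\pm\sqrt d\,e_1$, formula \eqref{eq:CM} gives the coefficient $3$. By (iv), applied along subsequences, part (iii) covers every case in which the assertion is true under the assumptions of \cite{edge}.

\paragraph{Where do the losses cross?}
In the setting of Corollary~\ref{cor:edge}, suppose that $K=o(N)$ and that $\lambda$ is supported in $[0,\kappa(d)]$ with $0<\E_t\lambda(t)<\infty$. Integrating the two theorems gives, uniformly in $M$,
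\[
\frac{\E\bigl[\cL_N(\pmem,\lambda)-\cL_N(\gen,\lambda)\bigr]}{d\sigma_\star^2\,\E_t\lambda(t)}
=(1+o(1))\,C_M\Bigl(1-\frac MN\Bigr)-(1+o(1))\,\eta,
\]
where $\eta=\E_t[\lambda(t)/(\psi_t\sigma_\star^2+1)]/\E_t\lambda(t)\le1$. For $M\le N/3$ the right side is eventually positive, because $C_M\ge2$. For $M\ge N/3$ we have $C_M=2+o(1)$. The sign therefore changes at
\[
M_\star=N\Bigl(1-(1+o(1))\,\frac\eta2\Bigr).
\]
This is the crossover formula of \cite{edge}, with its undetermined constant equal to $2$.

\section{Related Works}

The setting, the three denoisers and the form of the two loss estimates are due to Buchanan et al.\ \cite{edge}, who also use the coefficient $2$ in their numerical comparison. Ye et al.\ \cite{ye} bound the excess training loss of the true score from below for separated sub-Gaussian mixtures at small noise. They too reduce each score to a dominant component. Latourelle-Vigeant et al.\ \cite{lazy} obtain the factor $2$ in the population risk of the fully memorizing denoiser, for log-Sobolev data with $N\asymp d$ at a fixed noise level, by proving that the softmax weights collapse onto one sample. Theirs is the closest precedent we know for Corollary~\ref{cor:edge}(iii). The scale $\psi_t\sigma_\star^2\asymp(\log N)/d$, at which $\eps_t$ ceases to be small, is that of the collapse transition described by Biroli et al.\ \cite{biroli}.

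Our method comes from the theory of aggregation by exponential weights. Leung and Barron \cite{lb} combined Stein's identity \cite{stein} with the entropy of the weights to bound the risk of such estimators; see also Dalalyan and Tsybakov \cite{dt}. For weights proportional to $\exp(-\|y-a_j\|^2/\beta)$, these works give upper bounds when $\beta\ge4s^2$. Diffusion denoisers have $\beta=2s^2$, and we need a lower bound as well. Lemma~\ref{lem:softmax} obtains both bounds by adding a standard maximal inequality \cite[Section 2.5]{blm}, used in the manner of the selection-bias bounds of Russo and Zou \cite{rz}. The special case $\cL_{N,t}(\mem)=O(\log N/\psi_t)$ also follows from the I-MMSE relation of Guo, Shamai and Verd\'u \cite{gsv}. These ingredients are classical. What we add is the two-sided estimate and the reduction of both theorems to it.

\section{Conclusion}

The loss estimates behind the memorization crossover follow from one property of softmax denoisers and one nearest-neighbor computation. To leading order, the geometry of the means enters only through the chance that a component has no stored sample.

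Like the theorems they reprove, our results concern expected losses. We have not treated the high-probability variants mentioned in \cite{edge}, or the empirical hypothesis that links the crossover to trained models. Since Lemma~\ref{lem:softmax} assumes nothing about the points, it may also be useful for data beyond Gaussian mixtures.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:gauss} records a maximal inequality and uses it to compute the nearest-neighbor distance. Appendix~\ref{app:softmax} proves the estimate for softmax denoisers. Appendix~\ref{app:losses} deduces the results of Section~\ref{sec:losses}. For a random vector $W$ we write $\|W\|_{L^2}=(\E\|W\|^2)^{1/2}$.

\section{Basic Gaussian Calculations}\label{app:gauss}

For integrable random variables $U_1,\dots,U_n$, not necessarily independent,
\begin{equation}\label{eq:max}
\E e^{U_j}\le1\ \text{ for all } j
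\quad\Longrightarrow\quad
\E\max_jU_j\le\log n .
\end{equation}
Indeed, Jensen's inequality gives $\exp(\E\max_jU_j)\le\E\sum_je^{U_j}\le n$.

\begin{lemma}[Nearest-neighbor distance]\label{lem:nn}
Let $x^0,x^1,\dots,x^M$ be independent draws from $\pi_\star$, where $M\le N$. Then
\[
(1-3\eps_t)\,C_Md\sigma_\star^2\;\le\;\E\min_{1\le j\le M}\|x^j-x^0\|^2\;\le\;C_Md\sigma_\star^2 .
\]
\end{lemma}

\begin{proof}
Condition on the component labels $k_0,\dots,k_M$. Then $W_j=(x^j-x^0)/(\sqrt2\sigma_\star)$ has law $\cN(m_j,I)$, with $m_j=(\mu_\star^{k_j}-\mu_\star^{k_0})/(\sqrt2\sigma_\star)$. Put
\[
b=\min_j\E\|W_j\|^2=d+\min_j\|m_j\|^2 ,
\]
so that $\E\min_j\|W_j\|^2\le b$. For $u>0$, a Gaussian integral and the inequality $\log(1+2u)\ge2u/(1+2u)$ give
\[
\E e^{-u\|W_j\|^2}=(1+2u)^{-d/2}\,e^{-u\|m_j\|^2/(1+2u)}\le e^{-ub/(1+2u)} .
\]
Apply \eqref{eq:max} to $U_j=ub/(1+2u)-u\|W_j\|^2$ with $u=\eps_t$. Since $\log M\le\eps_t^2d\le\eps_t^2b$ by \eqref{eq:eps},
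\[
\E\min_j\|W_j\|^2\ge\frac b{1+2\eps_t}-\frac{\log M}{\eps_t}\ge(1-3\eps_t)\,b .
\]
Multiply both bounds by $2\sigma_\star^2$ and average over the labels, using $\E[2\sigma_\star^2b]=C_Md\sigma_\star^2$.
\end{proof}

\section{The Error of a Softmax Denoiser}\label{app:softmax}

The next lemma takes the place of all the softmax and denoiser approximations in \cite{edge}.

\begin{lemma}[Softmax error]\label{lem:softmax}
Let $A=(a_1,\dots,a_n)$ be any points of $\R^d$, let $x\in\R^d$ and $s>0$, and put $r=\min_j\|a_j-x\|$. Then
\[
\Bigl|\,\|D_{A,s}(x+sZ)-x\|_{L^2}-r\,\Bigr|\le4s\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
After translating, rescaling and relabeling, we may assume $x=0$, $s=1$ and $\|a_1\|=r$. The output of the denoiser is then $D=\sum_jp_ja_j$, where
\[
p_j=\frac{e^{w_j}}{\sum_ke^{w_k}},\qquad w_j=\langle Z,a_j\rangle-\tfrac12\|a_j\|^2 .
\]
Put
\[
q=\Bigl(\E\sum_jp_j\|a_j\|^2\Bigr)^{1/2}\ge r,\qquad V=\E\langle Z,D\rangle,\qquad \ell=\sqrt{2\log n}.
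\]
If $q=0$ then every $a_j$ is zero and the claim is trivial, so assume $q>0$. We bound $V$, and then show that both $r$ and $\|D\|_{L^2}$ are close to $q$.

\emph{Correlation with the noise.} For $u\in\R$, the variables $U_j=u\langle Z,a_j\rangle-\frac12u^2\|a_j\|^2$ satisfy $\E e^{U_j}=1$. Since $\sum_jp_jU_j\le\max_jU_j$, \eqref{eq:max} gives $uV-\frac12u^2q^2\le\log n$. Taking $u=V/q^2$ yields
\begin{equation}\label{eq:V}
V\le\ell q .
\end{equation}

\emph{Comparing $q$ with $r$.} The entropy of $(p_j)$ is at most $\log n$, so
\[
\sum_jp_jw_j=\log\sum_ke^{w_k}+\sum_jp_j\log p_j\ge w_1-\log n .
\]
Taking expectations gives $V-\frac12q^2\ge-\frac12r^2-\frac12\ell^2$. With \eqref{eq:V}, this implies $(q-\ell)^2\le r^2+2\ell^2$. Hence $q\le r+(1+\sqrt2)\ell$.

\emph{Comparing $q$ with $\|D\|_{L^2}$.} By convexity, $\|D\|_{L^2}\le q$. As a function of $Z$, the weight $p_j$ has gradient $p_j(a_j-D)$. Thus $D$ is bounded with bounded derivatives, and $\operatorname{div}D=\sum_jp_j\|a_j\|^2-\|D\|^2$. Gaussian integration by parts gives $V=\E\operatorname{div}D=q^2-\|D\|_{L^2}^2$. By \eqref{eq:V},
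\[
q\,\|D\|_{L^2}\ge\|D\|_{L^2}^2=q^2-V\ge q(q-\ell).
\]

Altogether,
\[
r-\ell\;\le\;q-\ell\;\le\;\|D\|_{L^2}\;\le\;q\;\le\;r+(1+\sqrt2)\ell ,
\]
and $(1+\sqrt2)\ell=(2+\sqrt2)\sqrt{\log n}\le4\sqrt{\log n}$.
\end{proof}

\section{Training Loss Estimates}\label{app:losses}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write a sample as $x=\mu+\sigma_\star\xi$, where $\mu$ is uniform on the list $A_\star$ and $\xi\sim\cN(0,I)$ is independent of it. The pair
\[
W=\frac{\sigma_\star\xi+sZ}{v},\qquad W'=\frac{\sigma_\star Z-s\xi}{v}
\]
is a rotation of $(\xi,Z)$. So $W$ and $W'$ are standard Gaussian, and $\mu,W,W'$ are independent. Since $x+sZ=\mu+vW$, definition \eqref{eq:denoisers} gives
\[
\gen(x+sZ)-x=\frac{\sigma_\star s}{v}\,W'+\frac{s^2}{v^2}\bigl(D_{A_\star,v}(\mu+vW)-\mu\bigr).
\]
The first term is centered, is independent of the second, and has mean square $G_t$. Conditionally on $\mu$, Lemma~\ref{lem:softmax} applies to the second term with $r=0$ and noise level $v$. It bounds the mean square by $(s/v)^4\cdot16v^2\log K\le16s^2\log N$. As $\gen$ does not depend on the training set,
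\[
0\le\E\cL_{N,t}(\gen)-G_t\le16s^2\log N .
\]
Lemma~\ref{lem:softmax} with $r=0$ also gives $0\le\cL_{N,t}(\mem)\le16s^2\log N$ for every training set. Subtract, and recall that $s^2\log N=\eps_t^2G_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pmem}]
Both sides vanish if $M=N$, so let $M<N$. Denote the errors of the partial and full memorizers by $P_i=D_M(Y^i)-x^i$ and $F_i=D_N(Y^i)-x^i$. We take $L^2$ norms over both the samples and the noise.

\emph{Reduction to one unstored sample.} By the definition of $\cE_t$ and by \eqref{eq:ortho} with $n=N$,
\[
N\cE_t(\pmem)=\sum_{i=1}^N\bigl(\|P_i\|_{L^2}^2-\|F_i\|_{L^2}^2\bigr)=\sum_{i=1}^N\|P_i-F_i\|_{L^2}^2 .
\]
In the first sum, the terms $i\le M$ have a nonpositive total, by \eqref{eq:ortho} with $n=M$ and $\bar x=D_N$. In the second sum they are nonnegative. Dropping them from both sums and using the symmetry of the indices $i>M$, we get
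\begin{equation}\label{eq:sandwich}
\|P_N-F_N\|_{L^2}^2\;\le\;\frac{\cE_t(\pmem)}{1-M/N}\;\le\;\|P_N\|_{L^2}^2 .
\end{equation}

\emph{The error on that sample.} Put $B=(C_Md\sigma_\star^2)^{1/2}$ and $r=\min_{j\le M}\|x^j-x^N\|$. Lemma~\ref{lem:nn} gives $(1-3\eps_t)B\le\|r\|_{L^2}\le B$. Since $G_t\le d\sigma_\star^2\le B^2/2$, we have $4s\sqrt{\log N}=4\eps_t\sqrt{G_t}\le3\eps_tB$. Applying Lemma~\ref{lem:softmax} conditionally on the samples, and then the triangle inequality in $L^2$, we obtain
\[
\bigl|\,\|P_N\|_{L^2}-\|r\|_{L^2}\bigr|\le3\eps_tB,\qquad\|F_N\|_{L^2}\le3\eps_tB .
\]
Hence $\|P_N\|_{L^2}\le(1+3\eps_t)B$ and $\|P_N-F_N\|_{L^2}\ge(1-9\eps_t)B$. For $\eps_t\le1$, the middle term of \eqref{eq:sandwich} therefore lies between $(1-18\eps_t)B^2$ and $(1+15\eps_t)B^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
For $t\le\kappa(d)$ we have $\psi_t=\Omega(\log(d)^2/d)$, while $\log N=O(\log d)$. By \eqref{eq:eps}, $\eps_t^2=O(1/\log d)$ uniformly in such $t$. Theorem~\ref{thm:gen} now gives (i), and Theorem~\ref{thm:pmem} shows that the coefficient in (ii) is $(1+o(1))C_M$.

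The minimum in \eqref{eq:CM} is zero unless $k_0\notin\{k_1,\dots,k_M\}$, an event of probability $(1-1/K)^M$. On that event it is at most $4\max_k\|\mu_\star^k\|^2=O(d)$. So $0\le C_M-2=O\bigl((1-1/K)^M\bigr)$, which proves (ii) and (iii). Under the hypotheses of (iv), the event has probability $\Omega(1)$ and the minimum is $\Omega(d)$ on it, so $C_M-2=\Omega(1)$.
\end{proof}

\end{document}
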